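\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\HH{\mathcal{H}}
\def\LL{\mathcal{L}}
\def\CC{\mathcal{C}}
\def\JJ{\mathcal{J}}
\def\uh{\underline{h}}
\def\br{\bar\rho}
\def\eps{\varepsilon}

\title{Separation and Eigenvalue Spectra of Best-Approximating\\ Shallow ReLU Networks on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp spectral estimates for shallow ReLU$^k$ networks on $\SS^d$ are known when the hidden parameters are prescribed and well separated. We prove that minimizing the loss produces this separation by itself. We consider $d\ge2$, networks with a polynomial skip connection, targets with a nonzero $C^d$ weight density, and the unregularized population loss on $s$-th derivatives with $k-s\in\{0,1\}$. This includes ReLU with the $\LL^2$ loss. For all large widths $n$, every global minimizer has antipodal separation of order $n^{-1/d}$ and outer weights of size $O(1/n)$. Its mass matrix has eigenvalues $\lambda_j\simeq nj^{-(d+2k+1)/d}$, so its condition number has the smallest possible order in $n$. The same holds for every network that cannot be improved by relocating four neurons and refitting the outer layer. In contrast, if $k-s\ge2$, then for each $n\ge2$ there is a polynomial weight density for which no minimizer exists.
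\end{abstract}

\section{Introduction}

Shallow neural networks are used as trial spaces in regression and in the numerical solution of differential equations. What distinguishes them from classical trial spaces is that the basis is learned together with the coefficients. Numerical stability is therefore a property of the outcome of an optimization problem, and the user cannot simply prescribe it.

Let $\sigma_k(t)=\max(0,t)^k$, with $\sigma_0$ the Heaviside function. The stability of the neurons with parameters $\theta_1,\dots,\theta_n\in\SS^d$ is measured by the matrices
\begin{equation}
K_s=\left(\int_{\SS^d}\nabla^s\sigma_k(\theta_i\cdot x)\cdot\nabla^s\sigma_k(\theta_j\cdot x)\,dx\right)_{i,j=1}^n,\qquad 0\le s\le k,
\end{equation}
where $\nabla^s$ is the derivative tensor in $\RR^{d+1}$. The mass matrix is $M=K_0$, and the others are stiffness matrices. Liu, Mao and Xu \cite{LMX} proved that
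\begin{equation}\label{eq:LMX}
\lambda_j(K_s)\simeq nj^{-\frac{d+2(k-s)+1}{d}},\qquad j=1,\dots,n,
\end{equation}
provided the parameters are \emph{antipodally quasi-uniform}. This means that their mesh size is at most a constant times the antipodal separation $\uh$, the least distance between $\theta_i$ and $\pm\theta_j$ for $i\ne j$. The same hypothesis underlies the Bernstein inequalities and the unconstrained inverse theorems in \cite{LMXls,LMSX}. Related spectral estimates are available on intervals \cite{HSTX}, for the continuous Gram operator on balls \cite{ZZZZ}, and for localized neurons on Euclidean domains \cite{YLMX}.

The case of learned parameters is left open in \cite{LMX}. Upper bounds on eigenvalues can be proved for all parameters, learned or not \cite{BGG}. Lower bounds need information on where the learned neurons lie, and there are good reasons to fear that they cluster. The loss has no singular repulsion, and the outer weights are unconstrained in sign and size. Two nearby neurons with large opposite weights imitate the derivative of a neuron with respect to $\theta$, which may well be useful for approximation. For this reason sets of networks of fixed width are usually not closed in $\LL^2$ \cite{PRV}.

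The closest results concern existence. On Euclidean domains, best approximations exist for Heaviside networks \cite{KKV} and, under conditions on the target and the input density, for ReLU networks with a skip connection \cite{DJK}. They give no rate in $n$ for the separation or the weights. Optimal separation and covering are known for optimal quantizers \cite{Gruber} and for minimizers of hypersingular Riesz energies \cite{HSW}. In those problems the cost is a sum of nonnegative terms, so cancellation cannot occur. Our loss is a kernel quadrature error with signed weights, in the sense of \cite{BachQ}. Optimal quadrature nodes are well understood in one dimension \cite{Zhen}, while the recent multivariate results \cite{Chen,CFFM} concern the size of the error.

In this paper we determine the geometry and the spectrum of optimally trained networks, up to constant factors. We use the population loss on $s$-th derivatives with $k-s\le1$, and we allow a polynomial skip connection. This covers least squares with ReLU neurons, and the gradient loss with ReLU or ReLU$^2$ neurons.

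As an illustration, let $d\ge2$ and let $f\in C^\infty(\SS^d)$ be any function that is not odd. Let $w\cdot x+\sum_{j=1}^na_j\sigma_1(\theta_j\cdot x)$ be any best $\LL^2$ approximation of $f$, with all parameters free. We prove that for all large $n$,
\begin{equation}
\uh\simeq n^{-\frac1d},\qquad \max_j|a_j|\simeq n^{-1},\qquad \lambda_j(M)\simeq nj^{-\frac{d+3}{d}},\qquad\kappa(M)\simeq n^{\frac{d+3}{d}},
\end{equation}
with constants depending on $f$. For $\uh$, the weights and $\kappa(M)$ we identify this dependence explicitly. Global optimality is not needed: it suffices that no relocation of four neurons improves the network. To our knowledge, these are the first separation and condition number bounds of optimal order for unconstrained best approximation by multivariate ReLU networks.

The proof compares the cost of removing neurons at one place with the gain from inserting them at another, as is customary in quantization \cite{Gruber}. To handle cancellation we establish a uniform local bound on the residual, in the spirit of \cite{ACO}. We then show in turn that the number of neurons in each cell is bounded, that there are no tight triples, and that there are no tight pairs.

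Section~\ref{sec:prelim} identifies the loss with a dual Sobolev norm and collects the analytic tools. Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves those for $k-s\le1$. Section~\ref{sec:coll} shows that minimizers can fail to exist when $k-s\ge2$. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$ and $0\le s\le k$ are integers, and
\[
\ell=k-s,\qquad\alpha=\ell+\tfrac12,\qquad r=\tfrac d2+\alpha,\qquad\gamma=\frac{d}{d+\alpha}.
\]
Integrals over $\SS^d$ use the normalized surface measure. Unless stated otherwise, the constants in $\lesssim$ and $\simeq$ depend only on $d$ and $k$.

\subsection{Geometry and parity}

Let $\rho$ be the geodesic distance, and put
\[
\br(x,y)=\min\{\rho(x,y),\rho(x,-y)\},\qquad B(x,t)=\{y:\br(x,y)<t\},\qquad\uh=\min_{i\ne j}\br(\theta_i,\theta_j).
\]
Points are counted modulo sign. A function has \emph{admissible parity} if $v(-x)=(-1)^{k+1}v(x)$. For $t\le1$ the ball $B(y,t)$ consists of two disjoint caps. We represent its points in the cap centered at $y$, write formulas on that cap, and extend them by parity.

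\emph{Local coordinates} at $y$ are given by the orthogonal projection onto $y^\perp$. We write $T_yv$ for the Taylor polynomial of $v$ of degree $\ell$ in these coordinates. Thus $T_yv=v(y)$ if $\ell=0$, and $T_yv(x)=v(y)+\nabla v(y)\cdot x$ if $\ell=1$, with the tangential gradient.

For $0<t\le1$, a \emph{$t$-bump at $y$} is a smooth function supported in $B(y,Ct)$ whose derivatives of each order $j\ge0$ are bounded by $C_jt^{-j}$. The constants $C,C_j$ will depend only on $d,k$. Bumps used as multipliers are even, and bumps used as test functions have admissible parity.

\subsection{The loss as a dual Sobolev norm}

Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ on $\RR^{d+1}$. We consider targets and networks of the form
\begin{equation}\label{eq:model}
f(x)=P_0(x)+\int_{\SS^d}\sigma_k(\theta\cdot x)g(\theta)\,d\theta,\qquad f_n(x)=P(x)+\sum_{j=1}^na_j\sigma_k(\theta_j\cdot x).
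\end{equation}
Here $P_0,P\in\mathcal P_k$, $a_j\in\RR$, $\theta_j\in\SS^d$, and the \emph{weight density} $g$ has admissible parity. See \cite{LMXint} for the relation between such representations and Sobolev regularity. The loss is
\begin{equation}\label{eq:loss}
\mathcal E_s(f_n)=\int_{\SS^d}|\nabla^s(f-f_n)|^2\,dx.
\end{equation}

Put $\tilde\sigma_k(t)=\sigma_k(t)-\frac12t^k=\frac12\operatorname{sgn}(t)t^k$, and define
\[
\Phi(\theta\cdot\theta')=\int_{\SS^d}\nabla^s\tilde\sigma_k(\theta\cdot x)\cdot\nabla^s\tilde\sigma_k(\theta'\cdot x)\,dx
=\Big(\frac{k!}{\ell!}\Big)^2(\theta\cdot\theta')^s\int_{\SS^d}\tilde\sigma_\ell(\theta\cdot x)\tilde\sigma_\ell(\theta'\cdot x)\,dx.
\]
Let $p_m(x\cdot y)$ be the kernel of the projection $\Pi_m$ onto spherical harmonics of degree $m$. The coefficient of $p_m$ in the last integral is positive for $m\equiv\ell+1\pmod2$ and zero otherwise. For $m>\ell$ of this parity, it is a constant times $\Gamma(\frac{m-\ell}2)^2/\Gamma(\frac{m+d+\ell+1}2)^2$; see \cite[Appendix D.2]{Bach} and \cite[Section 2.2]{LMX}. Multiplication by $\theta\cdot\theta'$ replaces a coefficient sequence $c(m)$ by
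\[
\frac{m\,c(m-1)+(m+d-1)\,c(m+1)}{2m+d-1}.
\]
Hence $\Phi=\sum_{m\equiv k+1}b(m)^{-1}p_m$, where $b$ can be chosen smooth and positive on $[0,\infty)$ with
\begin{equation}\label{eq:symbol}
|b^{(j)}(t)|\le C_j(1+t)^{2r-j},\qquad\lim_{t\to\infty}t^{-2r}b(t)=b_\infty>0.
\end{equation}

Let $A=\sum_mb(m)\Pi_m$. Let $\HH$ be the space of functions of admissible parity in the Sobolev space $\HH^r(\SS^d)$, with the equivalent inner product $\langle v,w\rangle=\int vAw$. Its reproducing kernel is $\Phi$. We write $\|\cdot\|$ for the norms of both $\HH$ and $\HH^*$. The Riesz representative of $\nu\in\HH^*$ is the function $\Phi\nu$ whose value at $x$ is $\nu(y\mapsto\Phi(x\cdot y))$. A function such as $g$ acts on $\HH$ by integration.

The functions $\tilde\sigma_k(\theta\cdot x)$ and the elements of $\mathcal P_k$ have opposite parity. So for $\mu=\sum_ja_j\delta_{\theta_j}$,
\begin{equation}\label{eq:dual}
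\min_P\mathcal E_s(f_n)=\|\mu-g\|^2,\qquad a^\top K_sa=\|\mu\|^2+\frac14\int_{\SS^d}\Big|\nabla^s\sum_ja_j(\theta_j\cdot x)^k\Big|^2dx.
\end{equation}
For $\ell\le1$, the arc-cosine formulas \cite{CS} give, with a constant $c_*>0$,
\begin{equation}\label{eq:Psi}
\Phi(\cos\rho)=\frac{\pi c_*}2\cos^k\rho+\Psi(\rho),\qquad
\Psi(\rho)=c_*\cos^s\rho\cdot\begin{cases}-\rho,&\ell=0,\\ \sin\rho-\rho\cos\rho,&\ell=1.\end{cases}
\end{equation}
Thus $\Psi(\rho)$ is $\rho^{2\alpha}$ times a smooth even function. The derivatives of $\Psi(\rho(x,y))$ of order $j$ are $O(\rho^{2\alpha-j})$ for $0<\rho\le2$.

\subsection{Auxiliary estimates}

We first record standard facts on Sobolev spaces.

\begin{lemma}\label{lem:sob}
Let $v\in\HH$, and let $\phi$ be an even $t$-bump at $y$, supported in $B(y,1)$.
\begin{enumerate}
\item[(a)] $\|\phi v\|\lesssim\|v\|+t^{-r}\|v\|_{\LL^2}$. Every $t$-bump $\varphi\in\HH$ satisfies $\|\varphi\|\lesssim t^{-\alpha}$.
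\item[(b)] $|v(x)-T_yv(x)|\lesssim\rho(x,y)^\alpha\|v\|$ and $\|\phi(v-T_yv)\|\lesssim\|v\|$. If $v$ is supported in $B(y,t)$, then $\|v\|_\infty\lesssim t^\alpha\|v\|$.
\item[(c)] If $w_j\in\HH$ and each point lies in at most $N$ of their supports, then $\|\sum w_j\|^2\lesssim N\sum\|w_j\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pointwise bounds follow from the embedding $\HH^r\subset C^{\ell,1/2}$. Scaling in local coordinates gives $\|\phi w\|\lesssim|w|_{\HH^r(D)}+t^{-r}\|w\|_{\LL^2(D)}$ for a cap $D$ of radius $\simeq t$. This proves (a). It also proves (b), because the seminorm vanishes on polynomials of degree $\ell<r$. For (c), use the Sobolev--Slobodeckij norm in a fixed atlas. At most $2N$ terms contribute at any pair of points, so the Cauchy--Schwarz inequality applies.
\end{proof}

The operator $A$ need not be local. The next lemma provides a substitute for locality.

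\begin{lemma}\label{lem:loc}
Let $v,w\in\HH$, let $\varphi\in\HH$ be a $t$-bump at $y$, and let $\phi$ be as in Lemma~\ref{lem:sob}.
\begin{enumerate}
\item[(a)] $|A\varphi(x)|\lesssim t^{-2r}(1+\br(x,y)/t)^{-d-2r}$. If $v$ and $w$ have disjoint supports, then
\[
|\langle v,w\rangle|\lesssim\iint|v(x)|\,|w(x')|\,\br(x,x')^{-d-2r}\,dx\,dx'.
\]
\item[(b)] If $\|v\|_\infty\le1$ and $|v(x)-T_zv(x)|\le\rho(x,z)^\alpha$ for all $x,z$, then $|\langle v,\varphi\rangle|\lesssim t^{-\alpha}$.
\item[(c)] For every $\eps>0$, $\ \big|\langle w,\phi^2w\rangle-\|\phi w\|^2\big|\le\eps\|w\|^2+C_\eps t^{-2r}\|w\|_{\LL^2}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following localization estimate \cite{PX}, \cite[Section 2.6]{DX}. If $\zeta$ is smooth and supported in $[1/2,2]$, then for every $N$,
\[
\Big|\sum_m\zeta(2^{-q}m)p_m(\cos\rho)\Big|\le C2^{qd}(1+2^q\rho)^{-N},
\]
where $C$ depends on $d$, $N$ and bounds for finitely many derivatives of $\zeta$.

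Split $A=\sum_{q\ge0}A_q$ by a smooth dyadic partition of unity in $m$. By \eqref{eq:symbol}, the kernel of $A_q(I-\Delta)^{-J}$ is $O(2^{q(d+2r-2J)}(1+2^q\rho)^{-N})$ for every integer $J\ge0$. Summing over $q$ with $J=0$ bounds the kernel of $A$ by $C\rho^{-d-2r}$ off the diagonal. Next write $A_q\varphi=A_q(I-\Delta)^{-J}(I-\Delta)^J\varphi$, taking $J=0$ if $2^qt\le1$ and a fixed $J>r$ otherwise. Summation gives $\|A\varphi\|_\infty\lesssim t^{-2r}$. This proves (a).

For large $q$, the operator $A_q$ annihilates $T_zv$. Under the hypothesis of (b), the kernel bound therefore gives $\|A_q(I-\Delta)^{-J}v\|_\infty\lesssim2^{q(2r-2J-\alpha)}$ for all $q$. With the same choice of $J$ as before,
\[
|\langle v,\varphi\rangle|\lesssim\sum_q2^{q(2r-\alpha)}t^d(2^qt)^{-2J}\lesssim t^{d-2r+\alpha}=t^{-\alpha}.
\]

For (c), put $Q=I-t^2\Delta$ and $\|w\|_{(\beta)}=\|Q^{\beta/2}w\|_{\LL^2}$. The commutator $[Q,\phi]=-2t^2\nabla\phi\cdot\nabla-t^2\Delta\phi$ is bounded from $\|\cdot\|_{(\beta+1)}$ to $\|\cdot\|_{(\beta)}$, uniformly in $t$. This follows from the Leibniz rule for integers $\beta\ge0$, and then by interpolation for all $\beta\ge0$. In the formula
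\[
[Q^{1/4},\phi]=\frac{\sin(\pi/4)}{\pi}\int_0^\infty\lambda^{1/4}(Q+\lambda)^{-1}[Q,\phi](Q+\lambda)^{-1}\,d\lambda,
\]
the integrand has norm $O(\lambda^{1/4}(1+\lambda)^{-3/2})$ on $\|\cdot\|_{(\beta)}$. So $[Q^{1/4},\phi]$ is uniformly bounded in each of these norms. Since $2r$ is an integer, expanding the commutator of $Q^{r/2}=(Q^{1/4})^{2r}$ gives
\[
\|[Q^{r/2},\phi]w\|_{\LL^2}\lesssim\|w\|_{(r-1/2)}\le\eps\|w\|_{(r)}+C_\eps\|w\|_{\LL^2}.
\]
By \eqref{eq:symbol}, the multiplier of $A^{1/2}-b_\infty^{1/2}t^{-r}Q^{r/2}$ is bounded by $\eps m^r+C_\eps t^{-r}$. Using Lemma~\ref{lem:sob}(a) and renaming $\eps$, we get
\[
\|[A^{1/2},\phi]w\|_{\LL^2}\le\eps\|w\|+C_\eps t^{-r}\|w\|_{\LL^2}.
\]
Now (c) follows from the identity
\[
\langle w,\phi^2w\rangle-\|\phi w\|^2=\big(A^{1/2}w,[A^{1/2},\phi]\phi w\big)_{\LL^2}-\big([A^{1/2},\phi]w,A^{1/2}\phi w\big)_{\LL^2}.\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}

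Our optimality condition is the analogue of stability under swaps in local search for clustering \cite{Arya}.

\begin{definition}[Exchange-stable]
A network $f_n$ of the form \eqref{eq:model} is \emph{exchange-stable} if $\mathcal E_s$ cannot be decreased by replacing at most four of the $\theta_j$ with arbitrary points of $\SS^d$ and choosing $P$ and all the $a_j$ anew.
\end{definition}

Every global minimizer is exchange-stable. For $g\not\equiv0$, define a probability density and its maximum by
\[
\varpi(\theta)=\frac{|g(\theta)|^\gamma}{\int_{\SS^d}|g|^\gamma},\qquad\varpi_*=\max_\theta\varpi(\theta)\ge1.
\]

\begin{theorem}\label{thm:geom}
Let $d\ge2$, $k-s\in\{0,1\}$, and let $f$ be as in \eqref{eq:model} with $g\in C^d(\SS^d)$, $g\not\equiv0$. Then $\mathcal E_s$ has a global minimizer for every width $n$. Moreover, every exchange-stable network has the following properties.
\begin{enumerate}
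\item[(1)] If $n\ge n_0(d,k,g)$, then
\begin{equation}
\uh\simeq(\varpi_*n)^{-1/d},\qquad\max_j|a_j|\simeq\frac{\|g\|_\infty}{\varpi_*n}.
\end{equation}
\item[(2)] Let $\eps>0$ and $n\ge n_0(d,k,g,\eps)$. If $|g(\theta_j)|\ge\eps$, then
\begin{equation}
\min_{i\ne j}\br(\theta_i,\theta_j)\simeq\big(n\varpi(\theta_j)\big)^{-1/d},\qquad|a_j|\simeq\frac{|g(\theta_j)|}{n\varpi(\theta_j)}.
\end{equation}
If $y\in\SS^d$ and $|g(y)|\ge\eps$, then $\min_j\br(y,\theta_j)\lesssim(n\varpi(y))^{-1/d}$.
\end{enumerate}
The implied constants depend only on $d$ and $k$.
\end{theorem}

The density $g$ may change sign and may vanish on open sets. Eigenvalues are listed in decreasing order, and $\kappa=\lambda_1/\lambda_n$.

\begin{theorem}\label{thm:spec}
Under the assumptions of Theorem~\ref{thm:geom}, let $f_n$ be exchange-stable for $\mathcal E_s$, with $n\ge n_0(d,k,g)$. Then for every $0\le s'\le k$,
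\begin{equation}\label{eq:kappa}
\kappa(K_{s'})\simeq\varpi_*^{\frac{2(k-s')+1}{d}}\;n^{\frac{d+2(k-s')+1}{d}},
\end{equation}
with constants depending only on $d,k$. Furthermore,
\begin{equation}\label{eq:full}
\lambda_j(K_{s'})\simeq nj^{-\frac{d+2(k-s')+1}{d}},\qquad j=1,\dots,n,
\end{equation}
with constants depending only on $d,k,\varpi_*$.
\end{theorem}

\begin{remark}
Every set of $n$ parameters has $\kappa(K_{s'})\gtrsim n^{(d+2(k-s')+1)/d}$, by Lemma~\ref{lem:spec}(a),(b) and the pigeonhole principle. So the networks in Theorem~\ref{thm:spec} are conditioned as well as any design, up to a factor independent of $n$. This factor measures how concentrated the weight density is.
\end{remark}

\begin{remark}
For $s=0$ and $k\le1$, the theorems apply to every $f\in C^\infty(\SS^d)$ whose part of admissible parity is nonzero. That part has a smooth weight density, since the corresponding coefficients of $\tilde\sigma_k$ are nonzero and decay polynomially. The rest of $f$ is an element of $\mathcal P_k$ plus a function orthogonal to all networks. This gives the statement in the introduction.
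\end{remark}

\begin{remark}
Exchange stability cannot be weakened to stationarity. For $k-s=1$, splitting a neuron of a minimizer of width $n-1$ into two copies gives a stationary point with singular mass matrix, as in \cite{FA}.
\end{remark}

Replacing $\theta_j$ by $-\theta_j$ does not change $f_n$, provided the sign of $a_j$ and the polynomial $P$ are adjusted. With this freedom we recover the exact hypothesis of \cite{LMX}.

\begin{corollary}
In Theorem~\ref{thm:geom}, assume also that $g$ has no zeros (so $k$ is odd). For large $n$, the parameters of every exchange-stable network are antipodally quasi-uniform after suitable sign changes, with a constant depending on $g$.
\end{corollary}

\begin{proof}
By part (2) with $\eps=\min|g|$, every ball of radius $t=C_gn^{-1/d}$ contains at least two parameters. Take a maximal disjoint family of such balls. Choose signs so that both caps of each ball contain a parameter. The mesh size is then at most $3t$, and part (1) bounds $\uh$ from below.
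\end{proof}

The existence assertion of Theorem~\ref{thm:geom} fails for every other value of $k-s$.

\begin{theorem}\label{thm:coll}
Let $d\ge2$ and $k-s\ge2$. For every $n\ge2$ there is a spherical polynomial $g$ of admissible parity for which $\mathcal E_s$ has no minimizer of width $n$. Along every minimizing sequence, $\max_j|a_j|\to\infty$ and $\uh\to0$.
\end{theorem}

\section{Proofs of the Main Results}\label{sec:proofs}

In Sections~\ref{ss:pot}--\ref{ss:clust} we make the assumptions of Theorem~\ref{thm:geom} and fix an exchange-stable network. We write $X=\{\theta_1,\dots,\theta_n\}$ and call its elements \emph{nodes}. Put
\[
\mu=\sum_ja_j\delta_{\theta_j},\qquad e=\mu-g,\qquad u=\Phi e,
\]
so that $e(v)=\langle u,v\rangle$. The phrase ``for large $n$'' means for $n$ above a threshold that may depend on $g$ but not on the network.

\subsection{The residual potential and the local length scale}\label{ss:pot}

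A \emph{competitor} is a measure with at most $n$ atoms, at most four of them outside $X$, or a limit of such measures in $\HH^*$. By \eqref{eq:dual}, every competitor $\mu'$ satisfies $\|\mu'-g\|\ge\|e\|$.

Testing $e$ with a bump that avoids $X$ and lies where $g\ne0$ shows that $u\not\equiv0$. If $\mu$ had fewer than $n$ atoms, then $\mu+a\delta_x$ would be a competitor for all $a$ and $x$, forcing $u\equiv0$. So the nodes are distinct modulo sign, and all $a_j\ne0$. Varying a weight, and also a node if $\ell=1$, gives
\begin{equation}\label{eq:stat}
T_zu=0\qquad\text{for every }z\in X.
\end{equation}

A \emph{jet} at $z$ is a functional $v\mapsto c_0v(z)+c_1\cdot\nabla v(z)$, where the second term is absent if $\ell=0$. By Lemma~\ref{lem:sob}(b), a jet is a limit in $\HH^*$ of measures carried by $z$ and $\ell$ further points. The quantity that controls the whole proof is
\[
U=\sup\{|\eta(u)|:\ \eta\text{ has at most three atoms},\ \|\eta\|=1\}\in(0,\infty).
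\]
The functional $v\mapsto v(x)-T_yv(x)$ is a limit of measures with three atoms. Hence $\|u\|_\infty\lesssim U$ and $|u(x)-T_yu(x)|\lesssim U\rho(x,y)^\alpha$. By \eqref{eq:stat} and Lemma~\ref{lem:loc}(b),
\begin{align}
|u(x)|&\lesssim U\br(x,z)^\alpha&&\text{for all }x\in\SS^d,\ z\in X,\label{eq:growth}\\
|e(\varphi)|&\lesssim Ut^{-\alpha}&&\text{for every $t$-bump }\varphi\in\HH.\label{eq:bump}
\end{align}

Suppose that $\nu(u)=0$ and $\|\eta\|=1$, and that $\mu+\nu-\eta(u)\eta$ is a competitor. Expanding its loss gives $0\le-2\eta(u)^2+(|\eta(u)|+\|\nu\|)^2$. We obtain the \emph{exchange inequality}
\begin{equation}\label{eq:exch}
|\eta(u)|\le3\|\nu\|.
\end{equation}

Define the local length scale
\[
H(x)=\max\big\{R\le\tfrac14:\ R^{d+\alpha}\|g\|_{\LL^\infty(B(x,R))}\le U\big\}.
\]
It is positive. It is $1$-Lipschitz, since $B(y,R-\br(x,y))\subset B(x,R)$. By continuity of $g$,
\begin{equation}\label{eq:H}
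\|g\|_{\LL^\infty(B(x,H(x)))}\le UH(x)^{-d-\alpha},\qquad\text{with equality if }H(x)<\tfrac14.
\end{equation}
Together with \eqref{eq:bump}, this gives
\begin{equation}\label{eq:mubump}
|\mu(\varphi)|\lesssim Ut^{-\alpha}\qquad\text{for $t$-bumps supported in }B(x,t),\quad t\le H(x).
\end{equation}

\subsection{Bounding the number of neurons in a ball}

The bound \eqref{eq:mubump} controls one scale and one location at a time. The next lemma controls all scales below $H(x)$ at once.

\begin{lemma}\label{lem:cacc}
If $w\in\HH$ is supported in $B(x,H(x)/2)$, then $|\mu(w)|\lesssim U\|w\|$.
\end{lemma}

\begin{proof}
Take a finite Whitney partition of unity $\{\phi_i\}$ adapted to $H$. Each $\phi_i\ge0$ is an even $H(x_i)$-bump supported in $B(x_i,H(x_i)/10)$, and these balls have bounded overlap. For $y\in\SS^d$, let $\psi_y$ be the sum of those $\phi_i$ whose supports meet $B(y,\frac34H(y))$. There are boundedly many such $i$, they satisfy $H(x_i)\simeq H(y)$, and $\psi_y=1$ on that ball.

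Fix a node $z$, and put
\[
\omega(y)=\Big(1+\frac{\br(y,z)}{H(y)}\Big)^\alpha,\qquad S=\max_i\frac{\|\phi_iu\|}{\omega(x_i)}.
\]
By \eqref{eq:growth}, $|u(y')|\lesssim U\omega(y)(H(y)+\br(y,y'))^\alpha$ for all $y,y'$. Also $\omega(x_i)\simeq\omega(y)$ for the indices occurring in $\psi_y$. Therefore
\begin{equation}\label{eq:c1}
\|\psi_yu\|\lesssim S\omega(y),\qquad H(y)^{-r}\|\psi_yu\|_{\LL^2}\lesssim U\omega(y).
\end{equation}
Let $v\in\HH$ be supported in $B(y,H(y)/2)$. We have $\mu(v)-\langle\psi_yu,v\rangle=\langle(1-\psi_y)u,v\rangle+\int gv$. Lemma~\ref{lem:loc}(a) and \eqref{eq:H} bound these two terms and give
\begin{equation}\label{eq:c2}
|\mu(v)-\langle\psi_yu,v\rangle|\lesssim U\omega(y)H(y)^{-\alpha}\|v\|_\infty.
\end{equation}

Take $y=x_i$ and $v=\phi_i^2u=\phi_i^2\psi_yu$. Then $\mu(v)=0$ by \eqref{eq:stat}, so $|\langle\psi_yu,v\rangle|\lesssim U^2\omega(x_i)^2$. Apply Lemma~\ref{lem:loc}(c) to $\psi_yu$ and use \eqref{eq:c1}. This yields
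\[
\|\phi_iu\|^2\le(C\eps S^2+C_\eps U^2)\,\omega(x_i)^2.
\]
Choosing $\eps$ small and maximizing over $i$, we find $S\lesssim U$.

If $B(x,H(x)/2)$ contains no node, then $\mu(w)=0$. Otherwise choose $z$ in this ball, so that $\omega(x)\lesssim1$. The claim follows from \eqref{eq:c1}, \eqref{eq:c2} and the bound $\|w\|_\infty\lesssim H(x)^\alpha\|w\|$.
\end{proof}

\begin{lemma}\label{lem:count}
The number $N=\max_x\#\big(X\cap B(x,H(x)/10)\big)$ satisfies $N\lesssim1$.
\end{lemma}

\begin{proof}
Let $x$ attain the maximum, and put $t=H(x)/10$. Since $H$ is $1$-Lipschitz, $B(x,3t)$ contains at most $C_dN$ nodes, for an integer $C_d$. Put $N_1=8C_d$. We may assume $N>N_1$.

For each node $\theta_j\in B(x,t)$, select $N_1$ nearest other nodes. Let $R_j<2t$ be the largest of their distances to $\theta_j$, and put $B_j=B(\theta_j,R_j/2)\subset B(x,2t)$. Each point lies in at most $N_1$ of the $B_j$. Indeed, if several of them meet and $B_j$ is the largest, then all their centers lie in $B(\theta_j,R_j)$, which contains at most $N_1$ nodes.

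Let $\eps_j$ be the supremum of $\mu(w)$ over $w$ supported in $B_j$ with $\|w\|\le1$. Choose such $w_j$ with $\mu(w_j)\ge\eps_j/2$. Lemma~\ref{lem:cacc} and Lemma~\ref{lem:sob}(c), applied to $\sum\eps_jw_j$, give $\sum\eps_j^2\lesssim U^2$. So at least $N/2$ indices satisfy $\eps_j\lesssim UN^{-1/2}$.

These indices make at least $NN_1/2=4C_dN$ selections among the nodes of $B(x,3t)$. Hence four of them select the same node $z$. Label them $1,\dots,4$, with $R_1\ge\dots\ge R_4$. Choose even $R_j$-bumps $\chi_j$ supported in $B_j$ with $\chi_j(\theta_j)=1$, and put
\[
\psi_j=\chi_j\prod_{i<j}(1-\chi_i),\qquad\psi=\sum_{j=1}^4\psi_j=1-\prod_{j=1}^4(1-\chi_j),\qquad\nu(v)=-\mu\big(\psi(v-T_zv)\big).
\]
Each $\psi_j$ is an $R_j$-bump at $z$, supported in $B_j$. By Lemma~\ref{lem:sob}(b),
\[
\|\nu\|\lesssim\eps_1+\dots+\eps_4\lesssim UN^{-1/2}.
\]
Moreover $\nu(u)=0$ by \eqref{eq:stat}.

The functional $\mu+\nu$ is $(1-\psi)\mu$ plus a jet at $z$, and $\psi=1$ at $\theta_1,\dots,\theta_4$. So it is a limit of measures with at most $n-3$ atoms, at most one of them outside $X$. Thus \eqref{eq:exch} applies to every $\eta$ in the definition of $U$. We conclude that $U\le3\|\nu\|\lesssim UN^{-1/2}$.
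\end{proof}

Summing over the Whitney balls gives
\begin{equation}\label{eq:nupper}
n\lesssim\int_{\SS^d}H^{-d}.
\end{equation}
Put $H_*=(U/\|g\|_\infty)^{1/(d+\alpha)}$. Since $H\ge\min\{\frac14,H_*\}$, we get $H_*\lesssim n^{-1/d}$ for large $n$, and then $H_*=\min H$. In particular $U\to0$ as $n\to\infty$, uniformly over exchange-stable networks. It follows that
\begin{equation}\label{eq:conv}
U^\gamma H^{-d}\longrightarrow|g|^\gamma\quad\text{uniformly on }\SS^d.
\end{equation}
To see this, fix a small $t>0$ and use \eqref{eq:H}. Where $H(x)\le t$, the left side equals $\|g\|^\gamma_{\LL^\infty(B(x,H(x)))}$, which is close to $|g(x)|^\gamma$. Where $H(x)>t$, both sides are at most $U^\gamma t^{-d}$.

\subsection{The value of a single neuron}

Call $y$ \emph{regular} if $H(y)\le H_*^{2/3}$. For fixed $\eps>0$ and large $n$, all points with $|g(y)|\ge\eps$ are regular.

\begin{lemma}\label{lem:fill}
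There is $L_0=L_0(d,k)\ge4$ with the following property. Fix $L\ge L_0$ and let $n$ be large. Let $y$ be regular, and put $R=LH(y)$. Then there are nodes $y_0,\dots,y_d$ in $B(y,R)\setminus B(y,R/4)$ that form a simplex in the local coordinates at $y$, with barycentric coordinates $\beta_i$ satisfying
\[
|\beta_i(x)|\lesssim1,\qquad|\beta_i(x)-\beta_i(y)|\lesssim\br(x,y)/R,\qquad x\in B(y,R).
\]
\end{lemma}

\begin{proof}
Let $G=\|g\|_{\LL^\infty(B(y,R))}$. By \eqref{eq:H} and regularity,
\[
G\ge UH(y)^{-d-\alpha}\ge\|g\|_\infty H(y)^{(d+\alpha)/2}.
\]
Let $q$ be the Taylor polynomial of $g$ at $y$ of degree $d-1$. Since $(d+\alpha)/2<d$, on the cap of radius $R$ we have $|g-q|\lesssim\|g\|_{C^d}R^d=o(G)$, uniformly in $y$. In particular $\sup|q|\simeq G$ there.

Take a regular simplex centered at the origin with circumradius $R/2$. Consider the balls of radius $c_dR$ about its vertices, with $c_d$ small. Any choice of one point from each ball has the required properties, so it suffices to find a node in each.

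Let $\chi\ge0$ be a standard cutoff in one of these balls. By the equivalence of norms on polynomials, $\varphi=\chi q/G$ is an $R$-bump and $\int g\varphi\gtrsim GR^d$. If the ball contains no node, then \eqref{eq:bump} gives
\[
GR^d\lesssim UR^{-\alpha}\le L^{-d-\alpha}GR^d.
\]
The constant is independent of $L$, so this is impossible for $L\ge L_0$.
\end{proof}

Choose $\eps>0$ so that $\{|g|\ge\eps\}$ carries at least half of $\int|g|^\gamma$. For large $n$, each $y$ in this set is within $L_0H(y)$ of a node $z$, and $H(z)\simeq H(y)$ by \eqref{eq:conv}. So $\int_{\{|g|\ge\eps\}}H^{-d}\lesssim n$. With \eqref{eq:nupper} and \eqref{eq:conv}, we obtain
\begin{equation}\label{eq:U}
nU^\gamma\simeq\int_{\SS^d}|g|^\gamma,\qquad H_*^{-d}\simeq\varpi_*n.
\end{equation}

By definition, three free neurons can decrease the loss by almost $U^2$. We now show that one free neuron already gains a fixed fraction of this amount.

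\begin{lemma}\label{lem:price}
Let $n$ be large, $z\in\SS^d$, and $\nu\in\HH^*$ with $\nu(u)=0$. Suppose that $\mu+\nu$ is a limit of measures, each carried by a set of at most $n-1$ points that contains $X\setminus B(z,H(z)/2)$ and has at most one point outside $X$. Then $\|\nu\|\gtrsim U$.
\end{lemma}

\begin{proof}
Fix $y$ with $g(y)\ne0$, independently of $n$, and put $t=H(y)$. For large $n$ the point $y$ is regular. On the cap of radius $t$ about $y$, the function $g$ has constant sign and size $\simeq Ut^{-d-\alpha}$. By Lemma~\ref{lem:count}, this cap contains a node-free cap of radius $\gtrsim t$. Hence there is a $t$-bump $\varphi$ at $y$ with
\[
\Big|\int uA\varphi\Big|=\Big|\int g\varphi\Big|\gtrsim Ut^{-\alpha}.
\]

There is a node within $L_0t$ of $y$, so $|u(x)|\lesssim U(t+\br(x,y))^\alpha$. By Lemma~\ref{lem:loc}(a), the complement of $B(y,Lt)$ contributes $O(L^{-d-\alpha}Ut^{-\alpha})$ to the integral, and $\int|A\varphi|\lesssim t^{-2\alpha}$. So for a fixed large $L=L(d,k)\ge L_0$, there is $x\in B(y,Lt)$ with $|u(x)|\gtrsim Ut^\alpha$.

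Take the nodes $y_i$ of Lemma~\ref{lem:fill}. The measure $\delta_x-\sum_i\beta_i(x)\delta_{y_i}$ annihilates affine functions of the local coordinates. Its norm is therefore $O(t^\alpha)$ by Lemma~\ref{lem:sob}(b), and its value on $u$ is $u(x)$. Normalizing gives a measure $\eta$ in $B(y,LH(y))$ with $\|\eta\|=1$, $|\eta(u)|\gtrsim U$, and only one atom outside $X$.

Carry out this construction at two fixed points $y$ that are distinct modulo sign. If $B(z,H(z)/2)$ meets $B(y,LH(y))$, then $H(z)\le2(L+1)H(y)\to0$. So for large $n$ it misses one of the two balls. For the corresponding $\eta$, the functional $\mu+\nu-\eta(u)\eta$ is a competitor, and \eqref{eq:exch} gives the claim.
\end{proof}

\subsection{Excluding clusters}\label{ss:clust}

We first describe the potential near an isolated group of nodes.

\begin{lemma}\label{lem:reg}
Let $z\in X$ and $R\le H(z)/10$. Suppose that $\CC=X\cap B(z,R)$ lies in $B(z,R/4)$. On the cap of radius $R/4$ about $z$, the function
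\[
u_0=u-\sum_{\theta_i\in\CC}a_i\Psi(\rho(\cdot,\theta_i))
\]
is of class $C^{2\ell+1}$, and $|\nabla^ju_0|\lesssim UR^{\alpha-j}$ for $\ell+1\le j\le2\ell+1$. The coefficients of the jet $\JJ(v)=\sum_{\theta_i\in\CC}a_iT_zv(\theta_i)$ satisfy $|c_0|\lesssim UR^{-\alpha}$ and $|c_1|\lesssim UR^{1-\alpha}$.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth cutoff that equals $1$ on $[0,\frac12]$ and is supported in $[0,1)$. Choose $I$ with $2^IR\in(\frac12,1]$. Put
\[
\chi_0=\chi\Big(\frac{\rho(\cdot,z)}R\Big),\qquad\chi_i=\chi\Big(\frac{\rho(\cdot,z)}{2^iR}\Big)-\chi\Big(\frac{\rho(\cdot,z)}{2^{i-1}R}\Big),\quad1\le i\le I.
\]
The bounds on $c_0,c_1$ follow from \eqref{eq:mubump}, applied to $\chi_0$ and to its products with the local coordinates divided by $R$.

Let $\rho(x,z)<R/4$. By \eqref{eq:Psi}, with the parity convention in $y$,
\[
\Phi(x\cdot y)=S(x,y)+\sum_{i=0}^I\chi_i(y)\Psi(\rho(x,y)),
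\]
where $S$ is smooth with derivatives bounded independently of $R$. Apply $e$ in the variable $y$, and differentiate $j$ times in $x$. By \eqref{eq:bump}, the term $S$ contributes $O(U)$. For $i\ge1$, the differentiated kernel is $(2^iR)^{2\alpha-j}$ times a $2^iR$-bump, so it contributes $O(U(2^iR)^{\alpha-j})$. Since $j>\alpha$, these contributions sum to $O(UR^{\alpha-j})$.

For $i=0$, the contribution of $\mu$ is exactly the sum subtracted in $u_0$. Since $j\le2\alpha$, the differentiated kernel is $O(R^{2\alpha-j})$ and is continuous off the diagonal. By \eqref{eq:H}, the contribution of $g$ is continuous in $x$ and of size $O(UR^{\alpha-j})$.
\end{proof}

For a node $z$, let $D(z)$ be the minimum of $H(z)$ and the distance from $z$ to its $(\ell+1)$-st nearest other node. For $\ell=1$, the next lemma rules out a close pair with large opposite weights.

\begin{lemma}\label{lem:weight}
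Every node satisfies $|a_j|\lesssim UD(\theta_j)^{-\alpha}$.
\end{lemma}

\begin{proof}
Put $z=\theta_j$, $a=a_j$ and $R=D(z)/10$. Let $z'$ be a nearest other node, with weight $a'$, at distance $\tau$. Fix a small $c=c(k)\le\frac14$. If $\tau\ge cR$, apply \eqref{eq:mubump} to a bump that isolates $z$. This always covers $\ell=0$.

Otherwise $\ell=1$, and Lemma~\ref{lem:reg} applies with $\CC=\{z,z'\}$. It gives $|a+a'|\lesssim UR^{-3/2}$. Along the geodesic from $z$ to $z'$, parametrized by $t\in[0,\tau]$,
\[
u(t)=a\Psi(t)+a'\Psi(\tau-t)+u_0(t).
\]
By \eqref{eq:stat}, this function has double zeros at both endpoints. By Rolle's theorem, $u'''(t)=0$ for some $t\in(0,\tau)$. Thus
\[
|a\Psi'''(t)-a'\Psi'''(\tau-t)|\lesssim UR^{-3/2}.
\]
Since $\Psi'''(0)=2c_*>0$, we have $\Psi'''\simeq1$ on $[0,\tau]$ when $c$ is small. Eliminating $a'$ between the two estimates gives $|a|\lesssim UR^{-3/2}$.
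\end{proof}

\begin{lemma}\label{lem:cluster}
For large $n$, every node satisfies $D(\theta_j)\gtrsim H(\theta_j)$, and hence $|a_j|\lesssim UH(\theta_j)^{-\alpha}$.
\end{lemma}

\begin{proof}
Let the node $z$ minimize $D/H$, and put $\tau=D(z)$. Every node in $B(z,H(z)/10)$ has $D(\theta_j)\ge0.9\tau$. By Lemma~\ref{lem:weight}, its weight is $O(U\tau^{-\alpha})$.

Let $\Lambda\ge2$ be a large constant, put $\Lambda_i=\Lambda^{5^i}$, and let $N$ be as in Lemma~\ref{lem:count}. It suffices to derive a contradiction from $\Lambda_N\tau\le H(z)/10$. Under this assumption, one of the annuli $\Lambda_i\tau\le\br(\cdot,z)<\Lambda_{i+1}\tau$ with $0\le i<N$ contains no node. Lemma~\ref{lem:reg} then applies with $R=\Lambda_i^5\tau$. The cluster $\CC$ lies in $B(z,\Lambda_i\tau)$ and has at least $\ell+2$ nodes.

We replace the cluster by its jet. That is, we put
\[
\nu=\JJ-\sum_{\theta_j\in\CC}a_j\delta_{\theta_j},\qquad\text{so that}\qquad\nu(v)=-\sum_{\theta_j\in\CC}a_j(v-T_zv)(\theta_j).
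\]
Then $\nu(u)=0$, and
\[
W:=\sum_{\theta_j\in\CC}|a_j|\,\rho(\theta_j,z)^{\ell+1}\lesssim U\Lambda_i^2\tau^{1/2}\le U\Lambda^{-1/2}R^{1/2}.
\]

The function $\tilde u=u+\Phi\nu$ satisfies $\nu(\tilde u)=\|\nu\|^2$. On the cap of radius $R/4$ about $z$,
\[
\tilde u(x)=u_0(x)+\JJ\big(\Psi(\rho(x,\cdot))\big)+\frac{\pi c_*}2\,\nu\big(y\mapsto(x\cdot y)^k\big).
\]
By Lemma~\ref{lem:reg}, the first term differs from its Taylor polynomial at $z$ by $O(UR^{-1/2}\rho(x,z)^{\ell+1})$. The second term itself obeys this bound, by the estimates on $c_0,c_1$, so its Taylor polynomial vanishes. The third term is a polynomial with coefficients $O(W)$. Consequently,
\[
\|\nu\|^2\lesssim W(UR^{-1/2}+W)\lesssim U^2\Lambda^{-1/2}.
\]
On the other hand, the jet is a limit of measures on only $\ell+1$ points, one of which is $z$. So Lemma~\ref{lem:price} gives $\|\nu\|\gtrsim U$. This is a contradiction when $\Lambda=\Lambda(d,k)$ is large.
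\end{proof}

\begin{lemma}\label{lem:pair}
Let $n$ be large, and let $z$ be a node with weight $a$. Its distance $\tau$ to the nearest other node satisfies $\tau\gtrsim H_*$. If $z$ is regular, then $\tau\simeq H(z)$ and $|a|\simeq UH(z)^{-\alpha}$.
\end{lemma}

\begin{proof}
Write $t=H(z)$. When $z$ is regular, take $y_i,\beta_i$ from Lemma~\ref{lem:fill} with $y=z$ and $L=L_0$. These nodes show that $\tau\lesssim t$. The perturbation $\nu=a(\sum_i\beta_i(z)\delta_{y_i}-\delta_z)$ removes $z$ and has norm $O(|a|t^\alpha)$. So Lemma~\ref{lem:price} gives $|a|\gtrsim Ut^{-\alpha}$. The reverse bound is in Lemma~\ref{lem:cluster}.

It remains to bound $\tau$ from below. For $\ell=0$ this is Lemma~\ref{lem:cluster}. Let $\ell=1$ and $\tau<t/2$. Let $z'$ be a nearest node; its weight satisfies $|a'|\lesssim Ut^{-3/2}$. We remove $z'$ in one of two ways and apply Lemma~\ref{lem:price}.

If $z$ is not regular, take $\nu=a'(\delta_z-\delta_{z'})$. Then $U\lesssim\|\nu\|\lesssim Ut^{-3/2}\tau$, so $\tau\gtrsim t^{3/2}>H_*$.

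If $z$ is regular, take
\[
\nu=a'\Big(\delta_z-\delta_{z'}+\sum_i\big(\beta_i(z')-\beta_i(z)\big)\delta_{y_i}\Big).
\]
Here $y_i\ne z'$, since $\br(y_i,z)\ge t$. This measure annihilates affine functions of the local coordinates at $z$. By Lemma~\ref{lem:sob}(b),
\[
U\lesssim\|\nu\|\lesssim|a'|(\tau^{3/2}+\tau t^{1/2})\lesssim U\tau/t.
\]
Hence $\tau\gtrsim t\ge H_*$.
\end{proof}

\subsection{Geometry and existence of minimizers}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
Lemmas~\ref{lem:cluster} and~\ref{lem:pair} give $\uh\gtrsim H_*$ and $\max|a_j|\lesssim UH_*^{-\alpha}=\|g\|_\infty H_*^d$. By Lemma~\ref{lem:fill}, there is a node $z$ within $L_0H_*$ of a maximum point of $|g|$. It satisfies $H(z)\simeq H_*$ and is regular, so Lemma~\ref{lem:pair} gives the reverse inequalities. Now (1) follows from \eqref{eq:U}.

On $\{|g|\ge\eps\}$, the relations \eqref{eq:conv} and \eqref{eq:U} give $H^{-d}\simeq n\varpi$ and $UH^{-\alpha}\simeq|g|H^d$ for large $n$. So (2) follows from Lemmas~\ref{lem:fill} and~\ref{lem:pair}.

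For existence we follow the strategy of \cite{DJK}: minimize over the closure, and show that the additional limit points are not optimal. Fix $n$ and take a minimizing sequence for $\|\mu-g\|$. Along a subsequence, the nodes converge and the measures converge weakly in $\HH^*$ to some $\mu$ with finite support.

A distribution in $\HH^{-r}$ supported at a point has order less than $r-\frac d2=\alpha$. So $\mu$ is a sum of jets. If only one node converges to a given point, testing with a bump shows that its weight converges, and the jet there is a multiple of a Dirac mass. Hence $\mu$ is a norm limit of measures with at most $n$ atoms. By lower semicontinuity, $\|\mu-g\|$ equals the infimum. This settles the case $\ell=0$.

Let $\ell=1$. Suppose that $\mu$ contains a jet $\JJ(v)=av(z(0))+a'\frac{d}{dt}v(z(t))|_{t=0}$ with $a'\ne0$, where $z(t)$ is a unit-speed geodesic. Replace it by
\[
\JJ_t=\frac a2\big(\delta_{z(t)}+\delta_{z(-t)}\big)+\frac{a'}{2t}\big(\delta_{z(t)}-\delta_{z(-t)}\big),\qquad t>0.
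\]
The result is still a norm limit of measures with at most $n$ atoms. By \eqref{eq:Psi}, the function $F(\rho)=\Phi(\cos\rho)$ has an expansion $F(0)-F_2\rho^2+\frac{c_*}3\rho^3+O(\rho^4)$. Therefore
\[
\|\JJ_t\|^2=\frac{a^2}2\big(F(0)+F(2t)\big)+\frac{a'^2}{2t^2}\big(F(0)-F(2t)\big)=\|\JJ\|^2-\frac43c_*a'^2t+O(t^2).
\]
The function $v=\Phi(\mu-\JJ-g)$ is $C^3$ near $z(0)$, so $\JJ_t(v)=\JJ(v)+O(t^2)$. The loss thus decreases for small $t$, a contradiction. So $\mu$ is a measure with at most $n$ atoms.
\end{proof}

\subsection{From separation to the spectrum}

Learned parameters need not cover the sphere uniformly, so \eqref{eq:LMX} does not apply directly. Part (c) of the next lemma shows that separation alone suffices. The bound on $\lambda_n$ in (a) is that of \cite[Theorem 1]{LMX}; we include a short proof.

\begin{lemma}\label{lem:spec}
Let $0\le s\le k$, $n\ge2$ and $\theta_1,\dots,\theta_n\in\SS^d$ be arbitrary.
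\begin{enumerate}
\item[(a)] $\lambda_1(K_s)\simeq n$, and $\|\sum a_j\delta_{\theta_j}\|^2\gtrsim\uh^{2\alpha}|a|^2$. In particular $\lambda_n(K_s)\gtrsim\uh^{2\alpha}$.
\item[(b)] There is $N_2=N_2(d,k)$ such that $\lambda_n(K_s)\lesssim t^{2\alpha}$ whenever a ball of radius $t$ contains $N_2$ of the parameters.
\item[(c)] If $\uh\ge c_2n^{-1/d}$, then $\lambda_j(K_s)\simeq nj^{-2r/d}$ for all $j$, with constants depending also on $c_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The entries of $K_s$ are bounded. A fixed fraction of the parameters lies in one small cap, and the corresponding entries are bounded below by a positive constant. This gives $\lambda_1\simeq n$. For the second bound, test with $\sum a_j\varphi_j$, where the $\varphi_j$ are disjointly supported bumps of radius $\uh/3$ with $\varphi_j(\theta_j)=1$. Then use Lemma~\ref{lem:sob} and \eqref{eq:dual}.

(b) At least half of these parameters lie in a single cap of radius $t$. If $N_2$ is large, some unit vector $a$ supported on them satisfies $\sum a_jq(\theta_j)=0$ for all polynomials $q$ of degree at most $k$. Then \eqref{eq:dual} and Lemma~\ref{lem:sob}(b) give $a^\top K_sa\lesssim t^{2\alpha}$.

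(c) Let $n^{-1/d}\le t\le\frac14$. Cover $\SS^d$ by $O(t^{-d})$ caps $D$ of radius $t$ with bounded overlap, and assign each parameter to one cap containing it. By separation, each cap contains $O(nt^d)$ parameters.

Require that the part $a_D$ of $a$ assigned to each cap annihilate the polynomials of degree at most $k+\lceil r\rceil$. This defines a subspace of codimension $O(t^{-d})$, on which the polynomial term in \eqref{eq:dual} vanishes. On this subspace, the Bramble--Hilbert lemma gives
\[
\Big|\sum_ja_jv(\theta_j)\Big|\lesssim\sum_D(nt^d)^{1/2}|a_D|\,t^\alpha\|v\|_{\HH^r(D)}\lesssim(nt^{2r})^{1/2}|a|\,\|v\|.
\]
By the Courant--Fischer theorem, $\lambda_j\lesssim nt^{2r}$ for $j>Ct^{-d}$.

For the lower bound, fix a small $c>0$. The caps with fewer than $cnt^d$ parameters together contain at most $n/2$ parameters. So there are $\gtrsim t^{-d}$ caps with at least $cnt^d$ parameters. A fixed fraction of them have centers $x_i$ for which the balls $B(x_i,2t)$ are disjoint. Take $t$-bumps $\varphi_i\in\HH$ supported in these balls and equal to $1$ on the respective caps. For $v=\sum\xi_i\varphi_i$ and $a=(v(\theta_j))_j$, we have $|a|^2\gtrsim nt^d|\xi|^2$ and $\|v\|^2\lesssim t^{-2\alpha}|\xi|^2$. Hence
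\[
a^\top K_sa\ge\frac{|a|^4}{\|v\|^2}\gtrsim nt^{2r}|a|^2.
\]
Thus $\lambda_j\gtrsim nt^{2r}$ for $j\le c't^{-d}$.

Choose $t\simeq j^{-1/d}$ in both estimates. The remaining cases are the upper bound for $j\lesssim1$ and the lower bound for $j\gtrsim n$, and these follow from (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Apply Lemma~\ref{lem:spec} with $s'$ in place of $s$. Theorem~\ref{thm:geom}(1) and part (c) give \eqref{eq:full}. By the covering statement in Theorem~\ref{thm:geom}(2), a ball of radius $C(d,k)(\varpi_*n)^{-1/d}$ about a maximum point of $|g|$ contains $N_2$ nodes when $n$ is large. Parts (a) and (b) then give $\lambda_1\simeq n$ and $\lambda_n\simeq(\varpi_*n)^{-(2(k-s')+1)/d}$. This is \eqref{eq:kappa}.
\end{proof}

\section{Smoother Activations Allow Neurons to Collide}\label{sec:coll}

For $\ell=1$, the cubic term in \eqref{eq:Psi} pushes two colliding neurons of opposite sign apart. For $\ell\ge2$ there is no such term. The following construction adapts the discriminant obstruction to best rank-two approximation of tensors \cite{dSL}.

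\begin{proof}[Proof of Theorem~\ref{thm:coll}]
By Bernstein's inequality, the $m$-th term in the expansion of $\Phi(x\cdot y)$ has $C^4$ norm $O(m^{2-2\ell})$. So the expansion converges in $C^4(\SS^d\times\SS^d)$.

Choose points $z,z_3,\dots,z_n$ that are distinct modulo sign, and a unit vector $\xi\perp z$. Define
\[
\mu_0(v)=\xi\cdot\nabla v(z)+\sum_{j=3}^nv(z_j).
\]
This is a norm limit of measures with $n$ atoms. Let $B$ be a small ball about $z$ whose closure avoids the $z_j$. Let $\chi$ be a smooth cutoff supported in $B$ and equal to $1$ near $z$. For $0\le i\le3$, put $w_i(x)=\chi(x)(\xi\cdot x)^i$, extended with admissible parity, and write $m_i=\mu(w_i)$. At $\mu=\mu_0$ these moments are $(0,1,0,0)$.

A measure $\mu$ with at most $n$ atoms that is close to $\mu_0$ has an atom near each $z_j$. So it has at most two atoms in $B$, and $m_i=b_1t_1^i+b_2t_2^i$ for some reals $b_1,b_2,t_1,t_2$. Therefore
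\[
(m_0m_3-m_1m_2)^2-4(m_0m_2-m_1^2)(m_1m_3-m_2^2)=b_1^2b_2^2(t_1-t_2)^6\ge0.
\]
The left side equals $4m_3+O(\|\mu-\mu_0\|^2)$. It follows that $m_3\ge-C\|\mu-\mu_0\|^2$. After enlarging $C$, this holds for all measures with at most $n$ atoms, because $|m_3|\le\|w_3\|\,\|\mu-\mu_0\|$. Put $\eps=1/(4C)$ and $g_\infty=\mu_0-\eps Aw_3$. For all such measures,
\begin{equation}\label{eq:quad}
\|\mu-g_\infty\|^2-\|\mu_0-g_\infty\|^2=\|\mu-\mu_0\|^2+2\eps m_3\ge\tfrac12\|\mu-\mu_0\|^2.
\end{equation}

Let $g_N$ be the harmonic expansion of $g_\infty$ truncated at degree $N$. Then $g_N\to g_\infty$ in $\HH^*$ and $\Phi g_N\to\Phi g_\infty$ in $C^3$. Suppose that for infinitely many $N$ there is a minimizer $\mu_N$ for $g_N$. By \eqref{eq:quad}, $\mu_N\to\mu_0$.

Every neighborhood of $z_j$ eventually contains an atom of $\mu_N$. Every neighborhood of $z$ eventually contains two, since for a cutoff supported there a single atom would give $|m_1|\le|m_0|$. This accounts for all $n$ atoms. Let $y,y'\to z$ be the two atoms near $z$, with weights $a,a'$. Testing with cutoffs times affine functions shows that $a+a'\to0$, that $a'(y'-y)\to\xi$, and that the other weights tend to $1$. Since $\Phi$ is $C^4$, we get $\Phi\mu_N\to\Phi\mu_0$ in $C^3$. Hence
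\[
u_N=\Phi(\mu_N-g_N)\longrightarrow\eps w_3\quad\text{in }C^3.
\]

By minimality, $u_N$ and its gradient vanish at $y$ and $y'$. By Rolle's theorem, its third derivative along the geodesic through these points vanishes between them. In the limit, the third derivative of $w_3(z\cos t+\xi\sin t)=\sin^3t$ vanishes at $t=0$, which is false. So there is no minimizer for $g_N$ once $N$ is large.

For such $N$, a minimizing sequence with a subsequence of bounded weights would produce a minimizer. Thus $\max|a_j|\to\infty$. Since $\|\mu\|$ stays bounded, Lemma~\ref{lem:spec}(a) gives $\uh\to0$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

For $k-s\le1$, nonzero $C^d$ weight densities and large widths, the separation assumed in the spectral theory of \cite{LMX} is a consequence of optimality. No penalty and no constraint on the weights is needed. The spectrum of a best approximation has the same order as that of a quasi-uniform design. The target enters the order of the condition number only through $\varpi_*$.

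Several questions remain. The target in Theorem~\ref{thm:coll} depends on $n$, so we have not decided whether collisions occur at infinitely many widths for one smooth target when $k-s\ge2$. Our theorems concern the population loss and exact exchange stability. They do not assert that gradient descent reaches an exchange-stable network, and versions for sampled losses or approximate minimizers would be valuable. Finally, on bounded Euclidean domains a function has many weight densities, and the geometry of optimal parameters there may be quite different.

\end{document}
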